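# How Far Can Minimax Replanning Be Sped Up in Corridors?

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we bound how much any replanning algorithm can improve on Minimax LPA* in one-way corridors. These are acyclic nondeterministic domains with $n$ layers of $w$ states each, where $w$ is a constant. Search from scratch takes time $O(n)$ per cost change, and Minimax LPA* is no faster in the worst case. For bounded integer costs and $w\ge2$, we reduce the time to $O(n^{1-1/w})$. Our main result is a nearly matching conditional lower bound. For $w\ge3$, $\varepsilon>0$ and costs 1 and 2, no algorithm with polynomial preprocessing achieves amortized time $O(n^{1-1/(w-1)-\varepsilon})$, unless satisfiability of Boolean formulas can be decided exponentially faster than by exhaustive search. For real costs, we prove unconditionally that comparison-based algorithms need time $\Omega(n)$ per change, already for $w=3$.

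## 1 Introduction

Likhachev and Koenig introduced Minimax LPA*, which repairs a plan of minimal worst-case cost after action costs change [1]. It extends DynamicSWSF-FP [2], expands no state more than twice per search, and made the parti-game algorithm [3] about ten times faster in their experiments. In this paper, we ask what speedup over search from scratch can be guaranteed by any exact algorithm, whatever heuristics and data structures it uses.

We study long, narrow domains because they seem to be the most favorable ones. If such a domain is deterministic, a balanced tree of small distance matrices handles a change in logarithmic time, and similar methods work whenever the treewidth is bounded [4, 5]. The known polynomial lower bounds for dynamic shortest paths in general and planar graphs [6, 7] therefore rely on wide graphs. We show that minimax search behaves differently. In one-way corridors with $w\ge3$ lanes and costs 1 and 2, a speedup of order $n^{1/w}$ is achievable. Under a hypothesis on formula satisfiability, a speedup of order $n^{1/(w-1)+\varepsilon}$ is not. With real costs, comparison-based algorithms gain at most a constant factor. We know of no earlier polynomial lower bound for maintaining minimax plans on graphs of bounded pathwidth.

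The closest earlier work is by Fearnley, Ibsen-Jensen and Savani on static timed games [8]. They construct narrow games whose values have exponentially many linear pieces, and they encode bits as small deviations from a linear function. Our bound for real costs applies their folding construction. Our main bound allows only two cost values and has to do all of its computing in one lane. It combines a new way of using this lane with three known ideas: computing and then uncomputing in a register that is already in use [9, 10], splitting the variables of a satisfiability instance [11, 12], and rolling back a data structure [6].

## 2 Replanning in Corridors

A *corridor* of length $n$ with $w$ *lanes* has layers $0,\dots,n$, each with one state per lane. Layer 0 is the goal region. Every other state $s$ has a nonempty set $A(s)$ of actions. Action $a$ has a nonempty set $Succ(s,a)$ of successors, reached with costs $0<c(s,a,s')\le\infty$. Both $w$ and the maximal number of actions per state are constants. In a *one-way* corridor, the successors of a state in layer $i$ lie in layer $i-1$. In a *two-way* corridor, they can also lie in layers $i$ and $i+1$. The minimax goal distance is zero in layer 0 and otherwise satisfies

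$$gd(s)=\min_{a\in A(s)}\ \max_{s'\in Succ(s,a)}\bigl(c(s,a,s')+gd(s')\bigr).$$

An action is *optimal* if it attains this minimum.

The replanning task follows the main loop of Minimax LPA* [1, Figure 3]. A *planner* may first preprocess the corridor. The agent starts in layer $n$. In each *round*, at most one cost changes, the planner is told the change and names an optimal action for the agent, and the environment picks a successor. A run in a one-way corridor has $n$ rounds. Search from scratch evaluates the layers in order and takes time $O(n)$ per round. For integer costs, we measure time on a random access machine with words of $O(\log n)$ bits.

Minimax LPA* can need $\Omega(n)$ expansions per round even with a single lane. In this case, each search ends with correct g-values between the agent and the goal. Raising the costs in layers $1,2,\dots,n/4$ in successive rounds changes at least $n/2$ of these values each time. This example is easy for other planners, so a general lower bound needs a different argument. Ours uses the following assumption.

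**Formula Hypothesis.** *There is no $\delta>0$ such that satisfiability of Boolean formulas with $\nu$ variables and size $m$ can be decided in time $2^{(1-\delta)\nu}m^{O(1)}$.*

Hypotheses of this kind were proposed by Abboud et al., who show that such an algorithm would imply that $\mathsf{E}^{\mathsf{NP}}$ has no formulas of subexponential size [12]. The Formula Hypothesis differs from the Strong Exponential Time Hypothesis, which concerns clauses of bounded width and has recently been reported false. It follows from the corresponding hypothesis for CNF formulas of unbounded width [13], which those refutations leave open [14].

## 3 A Faster Planner

We first describe the planner that our lower bound nearly matches. In this section, all costs lie in $\{1,\dots,W\}\cup\{\infty\}$ for a constant $W$.

### 3.1 Notation

A *block* $P$ consists of $\ell$ consecutive layers among $1,\dots,n$. Its *border states* are those in its first and last layers. Its *exits* are the states of the layer below it and, in a two-way corridor, those of the layer above it, if there is one. There are at most $q$ exits, where $q=w$ for one-way and $q=2w$ for two-way corridors.

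Let $v$ assign a nonnegative integer or $\infty$ to each exit. We write $F^P_s(v)$ for the minimal worst-case cost from $s\in P$ if execution stops at the first exit $t$ and is then charged $v_t$. For the block of all layers, $F^P_s(0)=gd(s)$.

### 3.2 Tables

**Lemma 1** *For each border state $s$, a table of the values of $F^P_s$ at $O(\ell^{q-1})$ fixed vectors allows one to evaluate $F^P_s$ at any vector in constant time.*

*Proof.* Costs are positive, so finite values decrease strictly along optimal actions and no state is revisited. Thus $F^P_s(v)$ is a minimum, over the plans that never revisit a state when started in $s$, of a maximum over their executions. Each execution contributes $\infty$ or a term $v_t+\gamma$ with $0\le\gamma\le\Gamma=w\ell W$.

Sort the finite entries of $v$, subtract the smallest from all of them, and shrink every gap larger than $\Gamma$ between consecutive entries to $\Gamma+1$. The resulting vector $\hat v$ is entirely infinite, or it has an entry 0 and all of its finite entries are at most $(q-1)(\Gamma+1)$. There are $O(\ell^{q-1})$ such vectors.

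Define $\varphi(\hat v_t+\gamma)=v_t+\gamma$ for finite $v_t$ and $0\le\gamma\le\Gamma$, and let $\varphi(\infty)=\infty$. Entries that are not separated by a gap larger than $\Gamma$ have the same offset $v_t-\hat v_t$. Entries that are so separated have disjoint intervals $[\hat v_t,\hat v_t+\Gamma]$, and the larger entry has an offset at least as large. Hence $\varphi$ is well defined and nondecreasing. It therefore commutes with minima and maxima, which gives $F^P_s(v)=\varphi(F^P_s(\hat v))$. ∎

**Lemma 2** *Let a block $U$ be partitioned into $\beta\ge2$ blocks with known tables, called pieces. Given $v$, one can compute $F^U_s(v)$ for all border states $s$ of all pieces in time $O(\beta\log\beta)$, and in time $O(\beta)$ in a one-way corridor.*

*Proof.* Let $g(s)=F^U_s(v)$ in $U$ and $g=v$ on the exits of $U$. Let $s$ lie in a piece $P$, and let $v'\ge g$ on the exits of $P$. Then:

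1. $F^P_s(v')\ge g(s)$, since the agent can follow any plan in $P$ and then continue optimally.
2. Equality holds if $v'_t=g(t)$ for all exits $t$ of $P$ with $g(t)<g(s)$. Indeed, if $g(s)$ is finite, optimal actions lead only to such exits.

In a one-way corridor, we can thus evaluate the pieces in order. Otherwise we use Knuth's version of Dijkstra's algorithm [15]. Let $v'$ equal $g$ on the exits of $U$ and on the finished border states, and $\infty$ elsewhere. An unfinished border state $s$ of a piece $P$ has priority $F^P_s(v')$. By (1), no priority is too small. By (2), an unfinished state with smallest $g$ has the correct priority. Hence a state of smallest priority has the correct priority and can be finished. This changes $O(1)$ priorities, all in adjacent pieces. ∎

### 3.3 Algorithm

Let $B$ be a power of two within a factor of two of $n^{1/q}$. For $\ell=1,2,4,\dots,B$, the planner keeps tables for all blocks of the form $\{i\ell+1,\dots,(i+1)\ell\}$. The tables of a single layer take constant time to compute. Every other table entry is computed in constant time from the two halves of its block, by Lemma 2. Preprocessing thus takes time $\sum_\ell O(n\ell^{q-2})$, which is $O(n^{2-1/w})$ for both values of $q$ if $w\ge2$.

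A change affects at most one block of each length. The planner rebuilds these tables from short to long, in time $\sum_\ell O(\ell^{q-1})=O(B^{q-1})$. It then partitions the corridor into $O(n/B+\log B)$ stored blocks such that the layer of the agent and the adjacent non-goal layers are pieces of their own. Lemma 2 yields the goal distances of all successors of the agent's state, and hence an optimal action. This proves the following theorem.

**Theorem 1** *Let $w\ge2$, and let all finite costs be integers bounded by a constant. After preprocessing in time $O(n^{2-1/w})$, the planner needs worst-case time $O(n^{1-1/w})$ per round in one-way corridors and $O(n^{1-1/(2w)}\log n)$ in two-way corridors. This holds even if a change may replace all actions of one state.*

## 4 Using a Planner to Decide Satisfiability

Fix $w\ge3$ and let $k=w-1$. We read a one-way corridor as a program that runs from the goal towards the agent. Its registers $x_1,\dots,x_k,z$ are the goal distances of the lanes in the current layer. Adding a constant to all registers commutes with every layer and does not affect which actions are optimal. We therefore ignore such constants.

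The differences between the registers $x_j$ will carry a partial truth assignment through the corridor. This leaves only $z$ to read the assignment, evaluate formulas and remember the results. The difficulty is that layers are monotone and cannot amplify differences between inputs, so reading $x_j$ pulls $z$ towards $x_j$. We arrange these pulls so that they move $z$ around a closed tour.

### 4.1 Layers

We use the following building blocks. Lanes that are not mentioned behave as in an idle layer, and $[\cdot]$ denotes the truth value, 0 or 1, of a condition.

- In an *idle layer*, each state has one deterministic action of cost 1 that stays in its lane. The registers do not change.
- A *shift layer* is an idle layer in which some costs are 2. It adds 1 to the corresponding registers. Since common constants are ignored, $2\|\Delta\|_\infty$ shift layers suffice to add any integer vector $\Delta$.
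- In a *test layer* for $x_j$, the state in lane $z$ has two actions. One stays in lane $z$ at cost 2. The other has successors in lanes $z$ and $x_j$, both at cost 1. The effect is $z\leftarrow\min(z+1,\max(z,x_j))=z+[x_j>z]$.
- A *dial* is a stretch of idle layers that are turned into shift layers during the run, by raising costs from 1 to 2. Its *setting* is the vector that it currently adds. A dial of $2V$ layers can take the successive settings $\Delta_0=0,\Delta_1,\Delta_2,\dots$ provided that $\sum_i\|\Delta_i-\Delta_{i-1}\|_\infty\le V$.

**Lemma 3** *Let $Y$ be a nonempty set of integers in $[-R,R]$, and let $\psi$ map $Y$ to integers in $[-R,R]$. Assume that $0\le\psi(y')-\psi(y)\le y'-y$ for all consecutive elements $y<y'$ of $Y$. Then $O(R)$ layers perform $z\leftarrow z+\psi(x_j-z)$ whenever $x_j-z\in Y$, and leave the other registers unchanged.*

*Proof.* For each pair of consecutive elements $y<y'$, choose $\psi(y')-\psi(y)$ distinct integers in $(y,y']$. Let $T$ be the set of all chosen integers. Then $\psi(y)=\psi(\min Y)+|\{t\in T:t\le y\}|$ for $y\in Y$. Use the following layers.

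```
{01} add −R to x_j;
{02} for t = R, R−1, ..., −R+1
{03}     add 1 to x_j;
{04}     if (t ∈ T) apply a test layer for x_j;
{05} add −R to x_j and add ψ(min Y) to z;
```

Let $x$ be the initial value of $x_j$ and $y$ the initial value of $x_j-z$. At {04} we have $x_j=x-t+1$, so the test increments $z$ iff $x-z\ge t$. The tests with $t>y$ fail, and the first test with $t\le y$ succeeds. A success at $t$ leaves $x-z\ge t-1$, so all later tests succeed as well. Thus $z$ is incremented $|\{t\in T:t\le y\}|$ times. Line {05} restores $x_j$ and adds the remaining term. ∎

### 4.2 The Tour

Let $r=2^b$ and let $E$ be a positive integer. A *data vector* $u$ consists of integers $u_1,\dots,u_{k-1}\in\{0,\dots,r-1\}$ and $u_k=-(u_1+\dots+u_{k-1})$. Define the *stations*

$$\rho_j=4E(u_1+\dots+u_j),\qquad\text{so that }\rho_0=\rho_k=0.$$

We write $\langle u,e\rangle$ for the register contents

$$x_j=\rho_{j-1}+8Eu_j\quad(1\le j\le k),\qquad z=e.$$

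Station $\rho_j$ lies halfway between $\rho_{j-1}$ and $x_j$. A register that starts at 0 and moves halfway to each of $x_1,\dots,x_k$ in turn thus returns to 0, whatever $u$ is. The next lemma carries a small offset $e$ along this tour and modifies it on the way. We call an integer-valued function $f(\alpha,e)$ on pairs of integers *tame* if $f(\alpha,e+1)-f(\alpha,e)\in\{0,1\}$ everywhere. Its dependence on $\alpha$ is arbitrary.

**Lemma 4** *For every tame $f$ and every $i\le k$, there are $O(rE)$ layers that turn $\langle u,e\rangle$ into $\langle u,f(u_i,e)\rangle$ for all $u$ and $e$ with $|e|\le E$ and $|f(u_i,e)|\le E$.*

*Proof.* Let $f_i$ be $f$ with its values truncated to $[-E,E]$, which is still tame. Let $f_j(\alpha,e)=e$ for $j\ne i$. For $|\alpha|\le kr$ and $|e|\le E$, define

$$\psi_j(8E\alpha-e)=4E\alpha+f_j(\alpha,e)-e.$$

The arguments $8E\alpha-e$ are distinct, and both arguments and values have magnitude $O(rE)$. Consecutive arguments are of two kinds.

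- From $(\alpha,e)$ to $(\alpha,e-1)$, the argument grows by 1. The value grows by $1-(f_j(\alpha,e)-f_j(\alpha,e-1))\in\{0,1\}$.
- From $(\alpha,-E)$ to $(\alpha+1,E)$, the argument grows by $6E$. The value grows by $2E+f_j(\alpha+1,E)-f_j(\alpha,-E)\in[0,4E]$.

Hence Lemma 3 applies. We perform $z\leftarrow z+\psi_j(x_j-z)$ for $j=1,\dots,k$. If $z=\rho_{j-1}+e$ with $|e|\le E$ before step $j$, then $x_j-z=8Eu_j-e$, so $z=\rho_j+f_j(u_j,e)$ afterwards. The claim follows since $\rho_k=0$. ∎

### 4.3 Evaluating Formulas

Consider formulas with binary AND and OR gates. Each leaf is a constant, a Boolean function of a single $u_i$, or an *external bit* that we supply through dials. An *instruction* is either a stretch of layers from Lemma 4 or a dial that adds to $z$ an external bit times a fixed integer of magnitude at most $E$.

**Lemma 5** *Let $G$ be such a formula of depth at most $d$. Let $\lambda$ and $Q\ge1$ be integers with $|\lambda|\le Q$ and $2\cdot8^dQ\le E$. Then at most $5^d$ instructions turn $\langle u,e\rangle$ into $\langle u,e+\lambda G\rangle$, for all $u$, all external bits and all $|e|\le Q$.*

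*Proof.* We use induction on $d$. A leaf needs one instruction: a dial if it is external, and the tame function $e+\lambda G(\alpha)$ otherwise. The result has magnitude at most $2Q\le E$.

Otherwise $G=[G_1+G_2\ge\tau]$, with $\tau=1$ for OR and $\tau=2$ for AND. Let $K=-3Q$ if $\lambda\ge0$, and $K=3Q$ if $\lambda<0$. Consider the intervals $I_j=[Kj-Q,Kj+Q]$ for $j=0,1,2$. Neighboring intervals are at distance $Q$. Let $\mu$ be the endpoint of $I_{\tau-1}$ that faces $I_\tau$. Perform the following steps.

```
{01'} e = e + K·G1;
{02'} e = e + K·G2;
{03'} e = median(e, e + λ, μ);
{04'} e = e − K·G2;
{05'} e = e − K·G1;
```

After {02'}, the offset lies in $I_j$ for $j=G_1+G_2$. The function in {03'} is tame, and we claim that it adds $\lambda[j\ge\tau]$.

- Suppose $\lambda\ge0$. If $j<\tau$, then $\mu\le e\le e+\lambda$ and the median is $e$. If $j\ge\tau$, then $e\le\mu-Q$, so $e\le e+\lambda\le\mu$ and the median is $e+\lambda$.
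- The case $\lambda<0$ is the mirror image.

Lines {04'-05'} cancel {01'-02'}, so the net effect is to add $\lambda G$. Before and after each line, the offset has magnitude at most $Q+6Q+Q=8Q$. Thus Lemma 4 implements {03'}, and the induction hypothesis with $8Q$ in place of $Q$ implements the other four lines. The number of instructions is at most $4\cdot5^{d-1}+1\le5^d$. ∎

A *checker* for $G$ performs

$$e\leftarrow e-2G,\qquad e\leftarrow\max(e,0),\qquad e\leftarrow e+2G.$$

It maps $e\in\{0,2\}$ to $\max(e,2G)$. A chain of checkers that starts with $e=0$ thus ends with $e=2$ if one of its formulas is true, and with $e=0$ otherwise. For $E=4\cdot8^d$, a checker consists of $O(5^d)$ instructions by Lemma 5.

### 4.4 Reading the Result

The planner reports only an action, and the agent moves in every round. We handle both points with an *approach* of $M+1$ layers at the far end of the corridor, in which all costs are 1. In its first layer, the state in lane $x_2$ has two deterministic actions, leading to lanes $x_1$ and $z$. In each of the other $M$ layers, the state in lane $x_2$ has two actions, with successor lanes $\{x_2,x_1\}$ and $\{x_2,z\}$.

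Throughout the approach, $x_2=\min(x_1,z)$. The two actions therefore have the values $x_1$ and $z$. The agent starts in lane $x_2$, and the environment keeps it there. In each of the first $M$ rounds in which $x_1\ne z$, the optimal action is unique and reveals which register is smaller.

### 4.5 The Lower Bound

**Theorem 2** *Let $w\ge3$ and $\varepsilon>0$, and assume the Formula Hypothesis. Then no deterministic planner for one-way corridors with $w$ lanes has polynomial preprocessing time and amortized time $O(n^{1-1/(w-1)-\varepsilon})$ per round. This holds even if every state has at most two actions, every action has at most two successors, all costs are 1 or 2, and costs only increase.*

*Proof.* Suppose a planner preprocesses in time $O(n^p)$ with $p\ge1$ and needs total time $O(n^{2-1/k-\varepsilon})$ for a run. We may assume $\varepsilon\le1/2$. Let $\Phi$ be a formula of size $m$ with $\nu\le m$ variables, where $\nu$ is large. In polynomial time, we convert it into an equivalent formula of depth $d=O(\log m)$ with binary AND and OR gates and literals at the leaves [16]. Set

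$$b=\lfloor\nu/(2kp)\rfloor,\qquad r=2^b,\qquad N=r^{k-1},\qquad E=4\cdot8^d.$$

Split the variables into three groups. The first $(k-1)b$ are the bits of $u_1,\dots,u_{k-1}$. The next $(k-1)b$ are replaced by constants in all possible ways, which yields formulas $\Phi_1,\dots,\Phi_N$. At least $b$ variables remain. They are external, that is, their literals are external bits.

*The corridor.* Starting from the goal, it consists of:

1. an input dial, to be set to $\langle u,0\rangle$;
2. checkers for $\Phi_1,\dots,\Phi_N$;
3. an output dial, to be set to add $1-8Eu_1$ to $x_1$;
4. an approach.

When all dials are set, the registers enter the approach with $x_1=1$ and $z\in\{0,2\}$. We have $z=2$ iff some $\Phi_i$ is true. One answer of the planner thus tests $N$ assignments of $\Phi$.

*An episode.* An episode goes through $r$ assignments of the external variables. For each of them, it goes through all $N$ data vectors in lexicographic order. For each of these $rN$ combinations, it adjusts the dials by one cost increase per round, ignoring the answers. It then spends one round without a change and reads the answer.

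*The length.* One pass through the data vectors, including the return to zero, changes their entries by $O(N)$ in total. A unit change of an entry changes the settings of the input and output dials by $O(E)$. These two dials thus need $O(rNE)$ layers. Every other dial is set $r$ times to a value of magnitude at most $E$, so every instruction needs $O(rE)$ layers. Parts 1–3 therefore have

$$L=O(N\cdot5^d\cdot rE)=O(40^dr^k)$$

layers. Each state has at most one cost raised, so an episode has at most $M=wL+rN$ rounds. We use this $M$ for the approach. Then $n=L+M+1=r^km^{O(1)}$.

*The running time.* We build and preprocess the corridor once, in time $r^{kp}m^{O(1)}\le2^{\nu/2}m^{O(1)}$. During an episode, we log the memory writes of the planner and afterwards undo them. Since $2-1/k-\varepsilon\ge1$, an episode takes time $r^{2k-1-k\varepsilon}m^{O(1)}$, including the time to generate the changes. It tests $rN\cdot N=r^{2k-1}$ assignments. Hence $2^\nu/r^{2k-1}$ episodes decide whether $\Phi$ is satisfiable, in time

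$$2^\nu r^{-k\varepsilon}m^{O(1)}=2^{(1-\varepsilon/(2p))\nu}m^{O(1)}.$$

This dominates the preprocessing time and contradicts the Formula Hypothesis. ∎

The changes never depend on the answers. Under the randomized version of the hypothesis, the theorem therefore extends to planners that answer each round correctly with probability $2/3$. One runs $O(\nu)$ independent copies and takes majorities.

The parti-game algorithm changes its state space by adding action outcomes. One more lane covers changes of this kind.

**Corollary 1** *Let $w\ge4$ and $\varepsilon>0$, and assume the Formula Hypothesis. Suppose that costs are 1 or 2 and that every change adds one successor to one action. Then no deterministic planner for one-way corridors with $w$ lanes has polynomial preprocessing time and amortized time $O(n^{1-1/(w-2)-\varepsilon})$ per round.*

*Proof.* Use the construction for $w-1$ lanes and add a spare lane $x_0$. Replace each layer of each dial by $w-1$ pairs of layers, one pair for each original lane $y$. The first layer of a pair sets $x_0=y+1$ with a deterministic action of cost 2. The second layer is idle. Adding a successor of cost 1 in lane $x_0$ to the action of lane $y$ in the second layer performs $y\leftarrow\max(y,x_0)=y+1$. This simulates a cost increase, and the length grows by a constant factor. ∎

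## 5 Real Costs

Theorem 1 depends on the costs being small integers. We call a planner *comparison-based* if it learns about costs only by testing the signs of affine functions of current and earlier costs. Minimax LPA* is such a planner. We count only these comparisons, so preprocessing, memory and all other computation are free.

We use three lanes and the folding construction of [8]. Let $n=2L+2$ and $\eta=1/(2L)$. Layer 1 is initially idle, and only its costs will change. It is followed by $L$ folding layers and an approach with $M=L$. In the $i$th folding layer:

- the state in lane $z$ has one action, with successors in lanes $z$ and $x_1$, both at cost 1;
- the state in lane $x_1$ has two deterministic actions, leading to lanes $z$ and $x_1$, both at cost $1+2^{-i}\eta$.

Let $D_0$ be the value of $(z-x_1)/\eta$ in layer 1, and let $D_i$ be its value in the $i$th folding layer. Then $D_i=|D_{i-1}|-2^{-i}$.

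**Theorem 3** *For every even $n\ge6$, there are a one-way corridor with three lanes and a random sequence of cost increases, with all costs in the real interval $[1,2]$, that have the following property. Every comparison-based planner that is always correct, deterministic or randomized, makes at least $n/2-2$ comparisons in expectation in each of the first $n/2-1$ rounds.*

*Proof.* In round $j\le L$, draw $t$ uniformly from $(0,1)$, independently of the past. If $j$ is odd, raise the cost of lane $z$ in layer 1 so that $D_0=t$. If $j$ is even, raise the cost of lane $x_1$ so that $D_0=-t$. Each increase is at most $2\eta$, so all costs stay in $[1,2]$.

In both cases $D_1=t-1/2$. By induction, $D_i$ is linear in $t$ between consecutive multiples of $2^{1-i}$, where it runs from $-2^{-i}$ to $2^{-i}$ or the reverse. Thus $D_L$ changes its sign at every odd multiple of $2^{-L}$. By Section 4.4, no action is optimal on an interval of values of $t$ longer than $2^{1-L}$.

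Fix the earlier rounds and the random bits of the planner. Every comparison in this round then tests the sign of an affine function of $t$. Up to events of probability zero, the planner follows a binary decision tree whose leaves correspond to intervals. It names one action per leaf, so every leaf has probability at most $2^{1-L}$. The expected depth of a binary tree is at least the entropy of its leaves, which is at least $L-1=n/2-2$. ∎

## 6 Summary of Results

The table shows the time per round in one-way corridors with $w\ge3$ lanes. The lower bounds also apply to amortized time.

| Domain | Achievable | Not achievable | Assumptions of the lower bound |
|---|---|---|---|
| Deterministic | $O(\log n)$, known | | |
| Minimax, costs 1 and 2 | $O(n^{1-1/w})$ | $O(n^{1-1/(w-1)-\varepsilon})$ | Formula Hypothesis, polynomial preprocessing |
| Minimax, real costs in $[1,2]$ | $O(n)$, from scratch | $o(n)$ | Comparison-based planner |

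For small integer costs, the worst case of Minimax LPA* can thus be improved by a polynomial factor. Under the Formula Hypothesis, the exponent of this factor tends to zero as the corridor widens. The best exponent of the time per round lies between $1/2$ and $2/3$ for three lanes, and between $8/9$ and $9/10$ for ten lanes.

A gap of one lane remains between Theorems 1 and 2, and Theorem 3 uses costs whose first $\Theta(n)$ bits matter. Our lower bounds concern the general task that Minimax LPA* solves, in which changes can occur far from the agent. We do not claim that the parti-game algorithm generates these corridors or these changes in a continuous domain. It is future work to close the gap and to determine whether geometric discretizations are easier.
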